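# A Direct Convergence Proof for the Generalized Lagrange Multiplier Technique

Claude

*Autonomous unpublished manuscript*

## Introduction

Evtushenko [1] proved that five methods based on a Lagrangian with squared inequality multipliers converge locally at an exponential rate. The assumptions are twice continuously differentiable data and, at a feasible stationary point, independent active gradients, strict complementarity and a Lagrangian Hessian that is positive definite in the primal variables. We prove this theorem, including its part on difference schemes with small steps, under the same assumptions. The proof expands one square and differentiates a few explicit quadratic forms. It uses no eigenvalues, determinants or stability theorems.

## §1. The problem, the methods and earlier proofs

The problem is

$$\text{minimize } F(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)\le 0, \tag{1}$$

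where $F:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^e$ and $h:\mathbb R^n\to\mathbb R^c$ are of class $C^2$. Put $u=(p,w)\in\mathbb R^{e+c}$, $z=(x,u)$ and

$$H(z)=F(x)+\sum_{i=1}^e p^ig^i(x)+\sum_{j=1}^c (w^j)^2h^j(x).$$

Subscripts $x,u,z$ denote derivatives, gradients are columns, and $|\cdot|$ is the Euclidean norm. If $D(w)$ is the diagonal matrix with diagonal $w$, then

$$H_u=\big(g,\ 2D(w)h\big),\qquad H_{xu}=H_{ux}^T=\big[\,g_x\ \ \ 2h_xD(w)\,\big].$$

The five methods are

$$
\begin{aligned}
&\text{(I)} && \dot x=-H_x, && \dot u=H_u;\\
&\text{(II)} && \dot x=-H_x, && \dot u=H_u-H_{ux}H_{xx}^{-1}H_x;\\
&\text{(III)} && \dot x=-H_x-H_{xx}^{-1}H_{xu}H_u, && \dot u=H_u;\\
&\text{(IV)} && \dot x=-H_{xx}^{-1}H_x, && \dot u=H_u-H_{ux}H_{xx}^{-1}H_x;\\
&\text{(V)} && \dot z=-H_{zz}^{-1}H_z.
\end{aligned}
$$

These are, in order, systems (4)–(7) and (10) of [1]. (We read the misprint $\dot p=\dot g$ in system (6) of [1] as $\dot p=g$.) Method (I) is the gradient method of [2], methods (II)–(IV) come from [3], and (V) is the continuous Newton method. We write any one of them as $\dot z=f(z)$. Its difference scheme with step $\alpha>0$ is

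$$z_{s+1}=z_s+\alpha f(z_s),\qquad s=0,1,2,\dots \tag{2}$$

The shortest convergence proof we can assemble from the literature follows the plan of [1] and has five parts.

1. A Schur complement in $H_{zz}$ is shown to be positive definite.
2. An argument with complex eigenvectors locates the spectrum of the linearization of (I). See [4], [5, §4.4], and the short general version in [6, Theorem 2.1].
3. The spectra for (II)–(IV) are found from block triangular forms, after a similarity transformation in the case of (III). See [7, 8].
4. Liapunov's theorem on the first approximation gives convergence of the flows.
5. A bound on the spectral radius and Ostrowski's theorem give convergence of (2).

The usual proofs of the two general theorems in parts 4 and 5 first construct a suitable norm, by means of a matrix normal form or Liapunov's equation. They then make an elementary estimate in that norm. We write the norms down directly, so that both the spectral analysis and this construction drop out. Lemma 1 takes the place of part 1, Lemma 2 gives the norms, and one estimate treats all the flows and schemes.

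Explicit Liapunov functions are known for the gradient method on convex–concave problems with bilinear coupling. Qu and Li [9] use a quadratic form with a cross term, verify it by Schur complement estimates, and pass to Euler's scheme. Dirren et al. [10] obtain contraction of the scheme from strong monotonicity in a weighted norm, and our final estimate is this standard argument. Closest to our forms for (I) and (III) is the potential of Du and Hu [11]. In our notation it combines $|u-u_*|$ with the distance from $x$ to the minimizer of $H(\cdot,u)$, and it is used with two separately chosen step sizes. We also borrow Krasovskii's function $|H_z|^2$, applied to saddle dynamics in [12], and the cancellation on which (III) is built [3, 7]. What we add is the use of the single identity (4) below to settle all five methods.

## §2. Convergence proof

**Definition.** A point $z_*=(x_*,p_*,w_*)$ is *stationary* if $H_z(z_*)=0$. An index $j$ is *active* if $h^j(x_*)=0$.

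**Definition.** A stationary point $z_*$ is *regular* if

- (a) $h(x_*)\le0$;
- (b) the vectors $g^i_x(x_*)$, $1\le i\le e$, and $h^j_x(x_*)$, $j$ active, are linearly independent;
- (c) $w_*^j\ne0$ for every active $j$;
- (d) $H_{xx}(z_*)$ is positive definite.

These are the hypotheses of Theorem 1 in [1]. Fix a regular stationary point and put

$$A=H_{xx}(z_*),\qquad B=H_{xu}(z_*),\qquad C=-H_{uu}(z_*).$$

The matrix $C$ is diagonal. Its diagonal consists of $e$ zeros followed by the numbers $-2h^j(x_*)\ge0$. For a displacement $\delta=(\xi,\eta)\in\mathbb R^n\times\mathbb R^{e+c}$, denote the two parts of $H_{zz}(z_*)\delta$ by

$$a=A\xi+B\eta,\qquad b=B^T\xi-C\eta. \tag{3}$$

**Lemma 1.** *At a regular stationary point, the quadratic form $Q(\delta)=a^TA^{-1}a-2\eta^Tb$ is positive definite.*

**Proof.** When (3) is substituted, the mixed terms cancel:

$$Q(\delta)=\xi^TA\xi+(B\eta)^TA^{-1}(B\eta)+2\eta^TC\eta. \tag{4}$$

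All three terms are nonnegative. If $Q(\delta)=0$, then $\xi=0$, $B\eta=0$, and the components of $\eta$ belonging to inactive inequalities vanish. The other components multiply the columns $g_x^i(x_*)$ and $2w_*^jh_x^j(x_*)$, $j$ active, of $B$. These columns are independent by (b) and (c), so $\eta=0$. ∎

In particular, $a=b=0$ forces $\delta=0$, so $H_{zz}(z_*)$ is invertible. Each of the five right-hand sides therefore has the form $f(z)=P(z)H_z(z)$, with a matrix $P(z)$ that is defined and continuous near $z_*$. Since $H_z(z_*+\delta)=(a,b)+o(|\delta|)$, we get

$$f(z_*+\delta)=L\delta+o(|\delta|),\qquad L=P(z_*)H_{zz}(z_*). \tag{5}$$

Thus the linear system $\dot\delta=L\delta$ is obtained by freezing the matrices at $z_*$ and writing $a,b$ for $H_x,H_u$. No third derivatives are needed.

**Lemma 2.** *At a regular stationary point, each of the methods (I)–(V) has a positive definite quadratic form $V$ such that $\dot V\le-Q$ along $\dot\delta=L\delta$.*

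**Proof.** For Newton's method $\dot\delta=-\delta$, and we take $V=Q/2$.

For the other methods, put $r=a^TA^{-1}a\ge0$. We must obtain $\dot V\le2\eta^Tb-r$. Since $A$ is positive definite, there is $\kappa>0$ with $r\le2\kappa\,a^TAa$ for all $a$. Take $V=|\eta|^2+W$, with $W$ from the table.

| Method | $\dot\xi$ | $\dot\eta$ | $W$ |
|---|---|---|---|
| (I) | $-a$ | $b$ | $\kappa(a^Ta+b^Tb)$ |
| (III) | $-a-A^{-1}Bb$ | $b$ | $\kappa\,a^Ta$ |
| (II) | $-a$ | $b-B^TA^{-1}a$ | $\xi^T\xi$ |
| (IV) | $-A^{-1}a$ | $b-B^TA^{-1}a$ | $\xi^TA\xi$ |

In every row $W\ge0$. If $\eta=0$ and $\xi\neq0$, then $a=A\xi\ne0$, so $W>0$. Hence $V$ is positive definite.

For (I), differentiating (3) gives $\dot a=-Aa+Bb$ and $\dot b=-B^Ta-Cb$, so

$$\dot W=-2\kappa\,(a^TAa+b^TCb)\le-r.$$

For (III) it gives $\dot a=-Aa$, so $\dot W=-2\kappa\,a^TAa\le-r$. In both cases $\dot V=2\eta^Tb+\dot W\le 2\eta^Tb-r$.

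For (II) and (IV) we have $\dot W=-2\xi^Ta$. Since $\xi+A^{-1}B\eta=A^{-1}a$,

$$\dot V=2\eta^Tb-2(\xi+A^{-1}B\eta)^Ta=2\eta^Tb-2r\le2\eta^Tb-r.\qquad ∎$$

From the theory of differential equations we need only Peano's existence theorem with continuation [13, Chapter II]. It says that if $f$ is continuous on an open set, then a solution of $\dot z=f(z)$ starts from each point of the set, and a maximally continued solution that stays in a compact subset exists for all $t\ge0$.

**Theorem 1** (Evtushenko). *Let $F,g,h$ be of class $C^2$, and let $z_*$ be a regular stationary point. For each of the methods (I)–(V) there are positive numbers $\varepsilon,M,\mu,\bar\alpha$ such that the following holds whenever $|z_0-z_*|\le\varepsilon$.*

*A solution with $z(0)=z_0$ exists. Every such solution continues to all $t\ge0$ and satisfies*

$$|z(t)-z_*|\le Me^{-\mu t}\,|z_0-z_*|.$$

*For every $0<\alpha\le\bar\alpha$, the iterates (2) are defined and satisfy*

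$$|z_s-z_*|\le Mq^s\,|z_0-z_*|,\qquad q=e^{-\mu\alpha/2}<1.$$

**Proof.** Let $\|\delta\|=V(\delta)^{1/2}$, and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product. By Lemma 1, $Q\ge4\mu V$ for some $\mu>0$. Since $\dot V=2\langle\delta,L\delta\rangle$, Lemma 2 gives $\langle\delta,L\delta\rangle\le-2\mu\|\delta\|^2$. By (5), there are $\rho,k>0$ such that $f(z_*+\delta)$ is continuous on a neighborhood of the ball $\|\delta\|\le\rho$, and in this ball

$$\langle\delta,f(z_*+\delta)\rangle\le-\mu\|\delta\|^2,\qquad \|f(z_*+\delta)\|\le k\|\delta\|. \tag{6}$$

Let $\delta_0=z_0-z_*$ satisfy $\|\delta_0\|<\rho$. While $\delta(t)=z(t)-z_*$ lies in the ball, (6) gives $\frac{d}{dt}\|\delta\|^2\le-2\mu\|\delta\|^2$, and hence

$$\|\delta(t)\|\le e^{-\mu t}\|\delta_0\|.$$

The solution therefore never reaches the boundary. It continues to all $t\ge0$ with the same bound.

For $0<\alpha\le\bar\alpha=\mu/k^2$ and $\|\delta\|\le\rho$, (6) also gives

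$$\|\delta+\alpha f(z_*+\delta)\|^2\le(1-2\mu\alpha+k^2\alpha^2)\|\delta\|^2\le(1-\mu\alpha)\|\delta\|^2\le q^2\|\delta\|^2.$$

By induction, $z_s-z_*$ stays in the ball and $\|z_s-z_*\|\le q^s\|\delta_0\|$. Equivalence of the norms $\|\cdot\|$ and $|\cdot|$ supplies $\varepsilon$ and $M$. ∎

The limit $x_*$ is a strict local solution of (1). Indeed, $H_u(z_*)=0$ and (a) show that $x_*$ is feasible and that $H(z_*)=F(x_*)$. By $H_x(z_*)=0$ and (d), every feasible $x\ne x_*$ near $x_*$ satisfies $F(x)\ge H(x,u_*)>H(z_*)=F(x_*)$.

## §3. An example

Let $n=e=1$, $F(x)=x^2/2$ and $g(x)=x$, with no inequalities. Then $z_*=0$, and method (I) is

$$\dot x=-x-p,\qquad \dot p=x.$$

The Euclidean norm cannot serve in (6). One step of (2) takes $(0,p)$ to $(-\alpha p,p)$, which for $p\ne0$ is farther from the origin however small $\alpha$ is.

The construction of §2 with $\kappa=1/2$ gives

$$Q=x^2+p^2,\qquad V=x^2+xp+\tfrac32p^2,\qquad \dot V=-Q.$$

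One step of (2) changes $V$ by

$$-\alpha Q+\alpha^2\big(\tfrac32x^2+xp+p^2\big)\le-\alpha(1-2\alpha)Q.$$

So $V$ decreases geometrically for $0<\alpha<1/2$. Step bounds found in this way need not be sharp. Here the iteration matrix has eigenvalues of squared modulus $1-\alpha+\alpha^2$, so the full range of convergence is $0<\alpha<1$.

## §4. A generalization

The same argument applies to the constrained minimax problem of [1, §4], whose convergence theorem is stated there without proof. Let $K(x,y)$ be minimized over $g(x)=0$, $h(x)\le0$ and maximized over $\tilde g(y)=0$, $\tilde h(y)\le0$. With $u=(p,w)$ and $v=(\tilde p,\tilde w)$, put

$$\Phi=K+p^Tg+\sum_j(w^j)^2h^j-\tilde p^{\,T}\tilde g-\sum_j(\tilde w^j)^2\tilde h^j.$$

The gradient method is

$$\dot x=-\Phi_x,\qquad \dot y=\Phi_y,\qquad \dot u=\Phi_u,\qquad \dot v=-\Phi_v. \tag{7}$$

**Theorem 2.** *Let all the data be of class $C^2$. Let $z_*=(x_*,y_*,u_*,v_*)$ be a stationary point of $\Phi$ at which both sets of constraints satisfy (a)–(c), and at which $\Phi_{xx}$ and $-\Phi_{yy}$ are positive definite. Then the conclusions of Theorem 1 hold for (7) and its difference scheme.*

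**Proof.** Let $\xi$ be the displacement of $(x,y)$ and $\eta$ that of $(u,v)$. The linear part of (7) is $\dot\xi=-a$, $\dot\eta=b$. Here $a,b$ are given by (3) with the following matrices, evaluated at $z_*$:

$$A=\begin{pmatrix}\Phi_{xx}&\Phi_{xy}\\-\Phi_{yx}&-\Phi_{yy}\end{pmatrix},\qquad B=\begin{pmatrix}\Phi_{xu}&0\\0&-\Phi_{yv}\end{pmatrix},\qquad C=\begin{pmatrix}-\Phi_{uu}&0\\0&\Phi_{vv}\end{pmatrix}.$$

The diagonal blocks of $B$ and $C$ are the matrices of §2 for the two sets of constraints. The matrix $A$ need not be symmetric, but its symmetric part $S=\operatorname{diag}(\Phi_{xx},-\Phi_{yy})$ is positive definite. Since $\eta^Tb=\xi^Ta-\xi^TS\xi-\eta^TC\eta$, the counterpart of (4) is

$$Q:=a^TS^{-1}a-2\eta^Tb=\xi^TS\xi+(a-S\xi)^TS^{-1}(a-S\xi)+2\eta^TC\eta.$$

If $Q=0$, then $\xi=0$, $B\eta=a=0$ and $\eta^TC\eta=0$. As in Lemma 1 this gives $\eta=0$, so $Q$ is positive definite.

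Choose $\kappa>0$ with $a^TS^{-1}a\le2\kappa\,a^TSa$ for all $a$. The form $V=|\eta|^2+\kappa(|a|^2+|b|^2)$ is positive definite because $A$ is invertible. The computation for method (I) gives

$$\dot V=2\eta^Tb-2\kappa\,(a^TSa+b^TCb)\le-Q.$$

The proof of Theorem 1 now applies without change. ∎
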